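# Unimodal Bandits with an Evolving Order: Regret Lower Bounds and Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a unimodal bandit, the arms are the vertices of a graph and every suboptimal arm has a better neighbor. Combes and Proutiere (2014) showed that, in stationary environments, the coefficient of $\log T$ in the optimal regret involves only the neighbors of the best arm. We determine how much of this survives drift in the most favorable case, where the means are unimodal in every round and the best arm never changes.

For algorithms that tolerate unrestricted drift, we find the exact coefficient on stationary instances whose means exceed half the best mean. Unimodality keeps its full value on trees and has none on 2-connected graphs. We then suppose that means move by at most $\sigma$ per round and that every suboptimal arm has a neighbor better by $\Delta$. The worst-case coefficient over graphs of bounded degree is $\Theta(1/\Delta)$ for $\sigma\lesssim\Delta^3$, and
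$$\Delta^{-1}\exp\big(\Theta(\log^2(\sigma/\Delta^3))\big)\qquad\text{for }\Delta^3\lesssim\sigma\lesssim\Delta .$$
In particular, on graphs with $K$ arms and maximum degree 6, a drift of $\Delta^3K^{o(1)}$ can force regret $K^{1-o(1)}\log(T)/\Delta$.

## 1. Introduction

A stochastic bandit with $K$ unrelated arms and gaps $\Delta$ has regret of order $K\log(T)/\Delta$ over $T$ rounds, because each suboptimal arm must be ruled out separately (Lai and Robbins, 1985). Unimodality removes the factor $K$. An arm that beats its neighbors is optimal, so only the neighbors of the best arm need logarithmic exploration. Combes and Proutiere (2014) made this precise with a lower bound and a matching algorithm, OSUB.

The same paper introduces a non-stationary model. The means move by at most $\sigma$ per round and stay unimodal on a fixed graph, but the order between adjacent arms may evolve. One difficulty of this model is that the best arm can move. We isolate a second one, which remains when the best arm is fixed. Two neighbors of a suboptimal arm can take turns at being better than it, while both are worse on average. The arm then looks like a local maximum although it never is one.

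We ask when a learner can detect this, and at what cost. The answer determines how far a coefficient of $\log T$ that is independent of $K$ can be extended beyond stationary environments.

**Our contributions.**

(a) For unrestricted drift, we give an asymptotic lower bound and an algorithm with the same constant. The arms that need logarithmic exploration are the neighbors of the best arm and all arms that share a cycle with it. Closing a line into a cycle can thus remove the whole asymptotic benefit of unimodality.

(b) For smooth drift, we construct graphs of maximum degree 6 on which every algorithm has regret $K^{1-o(1)}\log(T)/\Delta$ once $\sigma\ge\Delta^3e^{C\sqrt{\log K}}$. This is nearly the regret of an algorithm that ignores the graph.

(c) We give an algorithm whose coefficient of $\log T$ is $\Delta^{-1}\exp(O(\log^2(2+\sigma/\Delta^3)))$ on every graph of bounded degree, provided $\sigma\lesssim\Delta$. By (b), this is optimal up to the constant in the exponent.

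(d) We show that for $\sigma\ge4\Delta$ the coefficient can be of order $K/\Delta$, even when the best arm has two neighbors.

## 2. Related work

Unimodal bandits on graphs were studied by Yu and Mannor (2011), and the optimal stationary constant is due to Combes and Proutiere (2014). Other algorithms attaining it include those of Paladino et al. (2017), Trinh et al. (2020) and Saber et al. (2021). For best-arm identification, Poiani et al. (2025) show that a cost linear in $K$ is unavoidable in the term that does not depend on the confidence level. In our lower bounds, $K$ multiplies the logarithm.

When the best arm can change, logarithmic regret is impossible (Garivier and Moulines, 2008). The sliding-window bound of Combes and Proutiere allows such changes and is linear in $T$, so our results do not contradict it. It is informative for windows between $\Delta^{-2}$ and $\Delta/\sigma$, which requires $\sigma\lesssim\Delta^3$. This scale also appears for unstructured bandits in Krishnamurthy and Gopalan (2021).

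When the best arm is fixed and there is no structure, drift is essentially harmless. Allesiardo et al. (2017) identify the best arm by playing the arms in random order, and Zimmert and Seldin (2021) obtain regret $O(K\log(T)/\Delta)$. We know of no earlier result on whether unimodality helps in this setting. Our algorithms borrow the random orders, and they guess the best arm and then verify it, as in Karnin (2016).

Our analysis of smooth drift draws on the study of polynomials whose sign represents an intersection of two halfspaces. Minsky and Papert (1969) showed that bounded degree does not suffice. For two majority functions, Beigel et al. (1995) achieved logarithmic degree using the rational approximations of Newman (1964). O'Donnell and Servedio (2010) proved a nearly matching lower bound, and Sherstov (2013) a matching one.

Our test adapts the construction of Beigel et al. to noisy, drifting inputs. Our moment-matching lemma uses the idea of O'Donnell and Servedio of indexing signed, geometrically spaced points by monomials. Lower bounds from priors with equal moments are standard in statistics (Lepski et al., 1999).

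## 3. Model and Objectives

There are $K\ge2$ arms, which form the vertex set $V$ of a known connected graph $G$. In round $n$ the learner plays an arm $k(n)$ and observes a Bernoulli reward with mean $\mu_{k(n)}(n)$. Rewards are independent across arms and rounds. We write $I(p,q)$ for the Kullback–Leibler divergence between Bernoulli laws, and use the standard bounds
$$2(p-q)^2\le I(p,q)\le \frac{(p-q)^2}{q(1-q)} .\tag{1}$$
The letters $c,C$ denote positive universal constants. Constants written $C_\gamma$ depend only on $\gamma$.

### 3.1 Unimodal structure

For $\Delta\in(0,1]$, let $\mathcal U_G(\Delta)$ be the set of $\mu\in[0,1]^K$ such that every arm $k$, except one arm $k^\star$, has a neighbor $u$ with $\mu_u\ge\mu_k+\Delta$. Following such neighbors always leads to $k^\star$. Hence $k^\star$ is the unique best arm, and every other arm is at least $\Delta$ below $\mu^\star=\mu_{k^\star}$. The class of Combes and Proutiere is $\mathcal U_G=\bigcup_\Delta\mathcal U_G(\Delta)$.

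### 3.2 Environments

An environment is a deterministic sequence $(\mu(n))_{n\ge1}$. For $\sigma\in[0,1]$, it belongs to $\mathcal E_G(\Delta,\sigma)$ if:

- $\mu(n)\in\mathcal U_G(\Delta)$ for all $n$, with the same best arm $k^\star$;
- $|\mu_k(n+1)-\mu_k(n)|\le\sigma$ for all $k$ and $n$.

Stationary environments correspond to $\sigma=0$, and unrestricted drift to $\sigma=1$.

### 3.3 Regrets

Algorithms may be randomized and may know $T$. The regret of an algorithm $\pi$ and the minimax regret are
$$R^\pi(T)=\mathbb E\sum_{n=1}^T\big(\mu_{k^\star}(n)-\mu_{k(n)}(n)\big),\qquad R^\star_G(\Delta,\sigma,T)=\inf_\pi\sup_{\mathcal E_G(\Delta,\sigma)}R^\pi(T).$$
We call $\pi$ *uniformly good under drift* if $\sup_{\mathcal E_G(\Delta,1)}R^\pi(T)=o(T^a)$ for all $\Delta,a>0$.

## 4. Unrestricted drift

We first determine what tolerating drift costs in an environment that happens to be stationary. Proofs are in the appendix.

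### 4.1 Lower bound on regret

Let $B(k)$ be the set of arms $u\ne k$ that are adjacent to $k$ or lie on a common cycle with $k$. Define
$$\bar c(\mu)=\sum_{k\in B(k^\star)}\frac{\mu^\star-\mu_k}{I(\mu_k,\mu^\star)} .$$

**Theorem 4.1.** *Let $\mu\in\mathcal U_G$ satisfy $\mu^\star<1$ and $\min_k\mu_k>\mu^\star/2$. If $\pi$ is uniformly good under drift, its regret in the stationary environment $\mu$ satisfies*
$$\liminf_{T\to\infty}\frac{R^\pi(T)}{\log T}\ge\bar c(\mu).$$

On a tree, $\bar c(\mu)$ is the constant attained by OSUB. On a 2-connected graph, such as a cycle, a grid or a hypercube, it is the Lai–Robbins constant of the unstructured problem.

### 4.2 The Block Test algorithm

A *sweep* consists of $K$ consecutive rounds in which the arms are played once each, in a fresh uniformly random order. To *commit* to an arm is to play it until round $T$.

> **Algorithm Block Test.** Set $L=\log T$, $\varepsilon=L^{-1/8}$ and $F=\lceil L^2\rceil$.
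>
> 1. Run $\lceil\sqrt L\rceil$ sweeps. Let $\hat\mu$ be the empirical means and $k$ a maximizer. If $\hat\mu_u>\hat\mu_k-4\varepsilon$ for some $u\ne k$, go to step 3.
> 2. Set $\alpha_u=\hat\mu_u+\varepsilon$ and $\beta=\hat\mu_k-2\varepsilon$. For each $u\in B(k)$, run $n_u=\lceil L/I(\alpha_u,\beta)\rceil$ frames of $F+1$ rounds. In each frame, play $u$ in one uniformly random round and $k$ in the others. Arm $u$ is *cleared* if, over these frames, its average reward is at most $\alpha_u$ and that of $k$ is at least $\beta+\varepsilon$. If all of $B(k)$ is cleared, commit to $k$.
> 3. Otherwise, run $F$ new sweeps and commit to the arm with the largest total reward in them.

**Theorem 4.2.** *Block Test is uniformly good under drift. In every stationary environment $\mu\in\mathcal U_G$ with $\mu^\star<1$, it satisfies $\limsup_{T}R^\pi(T)/\log T\le\bar c(\mu)$.*

## 5. Smooth drift

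The proof of Theorem 4.1 redraws the means in every round, so it only has to match their averages. Under slow drift, nearby rounds also reveal higher moments and correlations between arms. The relevant parameter is
$$Q=\sigma/\Delta^3 ,$$
the ratio of the time $\Delta^{-2}$ needed to compare two arms to the time $\Delta/\sigma$ for which their order is sure to last.

### 5.1 Lower bound on regret

Let $\mathcal T$ be the complete binary tree of depth $\ell\ge1$. The graph $G_\ell$ consists of:

- four copies of $\mathcal T$, in which the four copies of each node are pairwise adjacent;
- a *hub*, adjacent to the four roots;
- for each leaf of $\mathcal T$, a *terminal* adjacent to the four copies of that leaf.

It has $K=9\cdot2^\ell-3$ arms and maximum degree 6.

**Theorem 5.1.** *There is a universal constant $C$ such that, if $\Delta^3e^{C\sqrt{\log K}}\le\sigma\le1$, then for all $T$,*
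$$R^\star_{G_\ell}(\Delta,\sigma,T)\ \ge\ \min\Big\{\frac{\Delta\sqrt T}{8},\ \ Ke^{-C\sqrt{\log K}}\,\frac{\log T}{\Delta}\Big\}.$$

The proof compares random environments. In one, the hub is optimal. In each of the others, a terminal $v$ is optimal, and the four copies take turns at providing an increasing path from the hub to $v$. We make the means of the tree arms have the same joint moments up to degree $\lceil\sqrt\ell\,\rceil$ in all these environments. Playing tree arms then reveals almost nothing, and the terminals must be ruled out one by one. The construction rests on the following lemma.

**Lemma 5.2.** *Let $q,d\ge1$ be integers and $A=q^2(32e)^{2d}$. There is a finitely supported law $\lambda$ on $[1,A]$ with the following property. Let $\Sigma\subset\{-1,1\}^q$ be such that every $S\subset\{1,\dots,q\}$ admits some $w\in\Sigma$ with $\prod_{l\in S}w_l=1$. Then there is a finitely supported law $\Lambda$ on $\mathbb R^q$ such that:*

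1. *every point of its support has its sign pattern in $\Sigma$, and coordinates of absolute value in $[1,A]$;*
2. *$\Lambda$ and $\lambda^{\otimes q}$ give the same expectation to every polynomial of total degree at most $d$;*
3. *$\Lambda$ has an atom of mass at least $1/3$.*

The product form $\lambda^{\otimes q}$ lets one random environment be confused with all the alternatives at once. The fact that $\log A=O(d+\log q)$, rather than $O(d\log q)$, gives the sharp order of the exponent.

### 5.2 The Ratio Test algorithm

The algorithm knows $\Delta$, $\sigma$ and a bound $\gamma$ on the degree of the best arm. Set
$$r=\lceil\log_2(8\gamma)\rceil,\qquad \eta=\frac1{200r},\qquad \sigma_0=\frac{\eta\Delta}{8\gamma r},$$
and assume $\sigma\le\sigma_0$. With $\sigma_0/0=\infty$, set
$$m=\big\lfloor\min\{\sigma_0/\sigma,\ \Delta^{-2}\}\big\rfloor,\qquad b=\Big\lceil\frac{16}{\eta\Delta}\Big\rceil,\qquad z_j=2^{j-1}\Delta .$$
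Let $J\ge0$ be the least integer with $z_J\ge b/m$, and put
$$D=\gamma r(J+1),\qquad p=\frac1{6\gamma(10\cdot4^J)^D}.$$

A *comparison* of $k$ with $u$ occupies $2m$ consecutive rounds and plays $k,u,k,u,\dots$. Let $S_i$ be the sum of the first $i$ rewards of $k$ minus the sum of the first $i$ rewards of $u$. If $S_i$ reaches $2b$, the comparison plays $k$ in its remaining rounds and returns $Y=b/m$. Otherwise it returns $Y=[S_m]/m$, where $[\cdot]$ denotes clipping to $[-b,b]$.

A *trial* of an arm $k$ of degree at most $\gamma$ runs stages $j=0,\dots,J$ in this order. In stage $j$, it makes $r$ pairs of comparisons of $k$ with each neighbor $u$. A pair with outputs $Y,Y'$ yields the two factors
$$f_j^\pm(Y,Y')=1+(1\pm Y/z_j)(1\pm Y'/z_j).$$
Let $\hat P_u^\pm$ be the product of the $r(J+1)$ factors of the given sign obtained for $u$. The trial returns
$$Z=\frac{\prod_u\hat P_u^+-2\sum_u\hat P_u^-\prod_{u'\ne u}\hat P_{u'}^+}{3\gamma(5\cdot4^J)^D},$$
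where $u,u'$ range over the neighbors of $k$.

Finally, $\mathrm{Select}(\delta)$ runs $\lceil2\log(K/\delta)/\Delta^2\rceil$ sweeps and returns the arm with the largest total reward in them.

> **Algorithm Ratio Test.**
>
> 1. Let $k=\mathrm{Select}(\Delta/K)$.
> 2. If $k$ has degree at most $\gamma$, run $N=\lceil8\log(T)/p^2\rceil$ trials of $k$. If their average output is at least $p/2$, commit to $k$.
> 3. If no commitment was made, commit to $\mathrm{Select}(1/T)$.

The ratio $\mathbb E\hat P_u^-/\mathbb E\hat P_u^+$ is always positive. It is small if $u$ is worse than $k$ by $\Delta$ at the start of the trial, and at least $1/2$ if $u$ is better. The sum of these ratios therefore detects that some neighbor is better, even when a trial is too short to tell which. Clearing denominators gives a quantity with an unbiased estimator, namely $Z$.

### 5.3 Finite-time analysis of Ratio Test

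**Theorem 5.3.** *Let $\sigma\le\sigma_0$ and $T\ge2$. For every graph $G$ and every environment in $\mathcal E_G(\Delta,\sigma)$ whose best arm has degree at most $\gamma$, Ratio Test satisfies*
$$R^\pi(T)\le e^{C_\gamma\log^2(2+Q)}\,\frac{\log T}{\Delta}+\frac{CK\log(K/\Delta)}{\Delta^2}.$$

Define the worst-case coefficient
$$c^\star_\gamma(\Delta,\sigma)=\sup_G\ \limsup_{T\to\infty}\frac{R^\star_G(\Delta,\sigma,T)}{\log T},$$
where $G$ ranges over graphs of any size with maximum degree at most $\gamma$ and $\mathcal U_G(\Delta)\neq\emptyset$.

**Corollary 5.4.** *There is a universal $Q_0\ge2$ such that, for $\gamma\ge6$, $\Delta\le1/4$ and $\sigma\le\sigma_0$,*
$$c\le\Delta\,c^\star_\gamma(\Delta,\sigma)\le C_\gamma\quad\text{if }Q\le Q_0,$$
$$e^{c\log^2Q}\le\Delta\,c^\star_\gamma(\Delta,\sigma)\le e^{C_\gamma\log^2Q}\quad\text{if }Q>Q_0 .$$

For fixed $\gamma$, the threshold $\sigma_0$ is a constant multiple of $\Delta$. The next result shows that Theorem 5.3 needs such a restriction.

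**Proposition 5.5.** *Let $G$ be the complete bipartite graph with parts of sizes $2$ and $K-2\ge2$. Let $\Delta\le1/8$ and $\sigma\ge4\Delta$. Every algorithm has regret at least*
$$\min\Big\{\frac{\Delta\sqrt T}8,\ \frac{(K-3)\log T}{86\Delta}\Big\}$$
*in some environment of $\mathcal E_G(\Delta,\sigma)$ whose best arm has degree 2.*

## 6. Conclusion

On graphs with cycles, the advantage of unimodality depends on the stability of the order between arms, even when the best arm is fixed. For bounded degree, the stationary rate persists up to drift of order $\Delta^3$. It then deteriorates quasi-polynomially until the drift is of order $\Delta$.

We have not determined the constant in the exponent or its dependence on $\gamma$, nor the exact coefficient in Theorem 4.1 when some means are at most $\mu^\star/2$. Both algorithms use the horizon, and Ratio Test also uses $\Delta$ and $\sigma$. The lower bounds hold for algorithms given this information.

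# Appendix

Section A contains a testing inequality and the proof of Lemma 5.2. Section B treats unrestricted drift. Sections C and D prove the lower and upper bounds for smooth drift.

## A. Preliminaries

### A.1 A testing inequality

A *prior* is a probability law on environments. Regret under a prior is at most the supremum of the regret over its support. We write $t_k(T)$ for the number of plays of arm $k$.

**Lemma A.1.** *Consider two priors on $\mathcal E_G(\Delta,1)$, with best arms $k$ and $k'\ne k$ respectively. Suppose an algorithm has regret at most $R$ under both. Let $\mathbb P,\mathbb P'$ be the laws of its first $T$ actions and rewards, possibly together with other variables. Then*
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\log\frac{\Delta T}{8R}.$$
*In particular, either $R\ge\Delta\sqrt T/8$ or $\mathrm{KL}(\mathbb P,\mathbb P')\ge\frac12\log T$.*

**Proof.** Let $H=\{t_k(T)\ge T/2\}$. By Markov's inequality, $\mathbb P(H^c)$ and $\mathbb P'(H)$ are each at most $2R/(\Delta T)$. By the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2), their sum is at least $\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$. ∎

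### A.2 Proof of Lemma 5.2

*One coordinate.* Set $x_0=1$ and, for $1\le t\le d$,
$$\epsilon_t=\frac1{32}\Big(\frac1q+\frac{t-1}d\Big),\qquad y_t=\frac{x_{t-1}}{\epsilon_t},\qquad x_t=\frac{y_t}{\epsilon_t}.$$
Then $\epsilon_t\le1/2$, the $x_t$ increase, and
$$x_d\le q^2\,32^{2d}\Big(\frac{d^{d-1}}{(d-1)!}\Big)^2\le A.$$
For $0\le i,j\le d$, define
$$g_i(x)=\frac{x^i}{y_1\cdots y_i},\qquad a(i,j)=\frac{g_i(x_j)}{g_j(x_j)}.$$
We have $a(i,i)=1$, and
$$a(i,j)=\prod_{t=j+1}^i\frac{x_j}{y_t}\le\prod_{t=j+1}^i\epsilon_t\quad(j<i),\qquad a(i,j)=\prod_{t=i+1}^j\frac{y_t}{x_j}\le\prod_{t=i+1}^j\epsilon_t\quad(j>i).$$
Each of these bounds contains the factor $\epsilon_i$ or $\epsilon_{i+1}$, which is at most $(1/q+i/d)/32$. Summing two geometric series gives
$$\sum_{j\ne i}a(i,j)\le\frac18\Big(\frac1q+\frac id\Big).\tag{2}$$
Let $\lambda$ give $x_j$ a mass proportional to $a(0,j)=1/g_j(x_j)$.

*Moments of the product law.* Let $\mathcal I$ be the set of multi-indices $\mathbf i\in\{0,\dots,d\}^q$ with $\sum_li_l\le d$. Put
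$$g_{\mathbf i}(\omega)=\prod_lg_{i_l}(\omega_l),\qquad a(\mathbf i,\mathbf j)=\prod_la(i_l,j_l),\qquad M_{\mathbf i}=\prod_l\sum_{j=0}^da(i_l,j).$$
The $g_{\mathbf i}$, $\mathbf i\in\mathcal I$, span the polynomials of total degree at most $d$. Their expectations under $\lambda^{\otimes q}$ are $M_{\mathbf i}/M_{\mathbf 0}$. By (2), $1\le M_{\mathbf i}\le e^{1/4}<1.3$.

*Construction of $\Lambda$.* For each $\mathbf j\in\mathcal I$, choose $w(\mathbf j)\in\Sigma$ with $\prod_lw_l(\mathbf j)^{j_l}=1$. The hypothesis, applied to $S=\{l:j_l\text{ odd}\}$, makes this possible. Consider the square linear system
$$\sum_{\mathbf j\in\mathcal I}\Big(\prod_lw_l(\mathbf j)^{i_l}\Big)a(\mathbf i,\mathbf j)\,u_{\mathbf j}=M_{\mathbf i},\qquad\mathbf i\in\mathcal I.\tag{3}$$
Its diagonal entries equal 1. In row $\mathbf i$, the absolute values of the other entries sum to at most $M_{\mathbf i}-1<0.3$. So it has a solution with $\|u\|_\infty\le1.3/0.7$, and each equation then gives
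$$u_{\mathbf i}\ge1-0.3\cdot\tfrac{13}{7}>0.44.$$

Let $\Lambda$ put mass $u_{\mathbf j}\,a(\mathbf 0,\mathbf j)/M_{\mathbf 0}$ on the point $(w_l(\mathbf j)x_{j_l})_{l\le q}$. By (3), $\int g_{\mathbf i}\,d\Lambda=M_{\mathbf i}/M_{\mathbf 0}$ for all $\mathbf i\in\mathcal I$. Taking $\mathbf i=\mathbf 0$ shows that $\Lambda$ is a probability law, and properties 1 and 2 follow. The point indexed by $\mathbf 0$ has mass at least $0.44/1.3>1/3$. ∎

## B. Proofs for unrestricted drift

### B.1 Proof of Theorem 4.1

Fix $v\in B(k^\star)$ and $y\in(\mu^\star,1)$. Let $\mu'$ equal $\mu$, except that $\mu'_v=y$. We claim that $\mu'=(\nu^1+\nu^2)/2$ for some $\nu^1,\nu^2\in\mathcal U_G$ that both have best arm $v$.

If $v$ is adjacent to $k^\star$, take $\nu^1=\nu^2=\mu'$. Otherwise, two internally disjoint paths join $k^\star$ to $v$. Partition $V\setminus\{k^\star,v\}$ into $V_1,V_2$ so that each set $V_i\cup\{k^\star,v\}$ induces a connected graph. To do this, start from the interiors of the two paths, and repeatedly assign an unassigned arm to a side in which it has a neighbor.

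Let $d_i$ be the distance to $v$ within $V_i\cup\{k^\star,v\}$. For small $\epsilon>0$, define $\nu^i_v=y$ and
$$\nu^i_k=\begin{cases}\mu^\star+\epsilon\,(d_i(k^\star)-d_i(k)),&k\in V_i\cup\{k^\star\},\\ 2\mu_k-\nu_k^{3-i},&k\in V_{3-i}.\end{cases}$$
The average of $\nu^1$ and $\nu^2$ is $\mu'$. Since $\mu^\star/2<\mu_k\le\mu^\star<1$, all entries lie in $[0,1]$ for small $\epsilon$.

In $\nu^i$, an arm of $V_i\cup\{k^\star\}$ has a better neighbor, namely one closer to $v$. For $k\in V_{3-i}$, take a neighbor $u$ with $\mu_u>\mu_k$. As $\epsilon\to0$, $\nu^i_k$ tends to $2\mu_k-\mu^\star$, while $\nu^i_u$ tends to a value at least $2\mu_u-\mu^\star$. So $u$ is better than $k$ for small $\epsilon$. This proves the claim.

Choose $\Delta$ such that $\mu,\nu^1,\nu^2\in\mathcal U_G(\Delta)$. Consider the prior that draws $\mu(n)$ uniformly from $\{\nu^1,\nu^2\}$, independently in each round. Its observations have the same law as those of the stationary bandit $\mu'$. Lemma A.1 and uniform goodness give
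$$\mathbb E_\mu[t_v(T)]\,I(\mu_v,y)\ge(1-o(1))\log T .$$
Let $y\downarrow\mu^\star$ and sum the resulting regret over $v\in B(k^\star)$. ∎

### B.2 Proof of Theorem 4.2

*A fixed better arm.* Fix an environment in $\mathcal E_G(\Delta,1)$ and $k\ne k^\star$. We show that some $u\in B(k)$ has $\mu_u(n)>\mu_k(n)$ for all $n$.

If $k^\star\in B(k)$, take $u=k^\star$. Otherwise, by Menger's theorem, a single vertex separates $k$ from $k^\star$. Let $u$ be the first such vertex on some path from $k$ to $k^\star$. No vertex separates $k$ from $u$, since it would be an earlier separator of $k$ from $k^\star$. Thus $u\in B(k)$. In every round, an increasing path from $k$ to $k^\star$ passes through $u$, which proves the assertion.

*Uniform goodness.* Condition on step 1, and suppose that step 2 tests an arm $k\ne k^\star$. Take $u$ as above. Let $\bar\mu_u\ge\bar\mu_k$ be the time averages of the two means over the frames assigned to $u$.

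- Suppose $\bar\mu_k\ge\beta$. The rewards of $u$ are independent, with average mean $\bar\mu_u\ge\beta$. By Hoeffding (1963, Theorem 1), their average is at most $\alpha_u$ with probability at most $e^{-n_uI(\alpha_u,\beta)}\le1/T$.
- Suppose $\bar\mu_k<\beta$. Given the random positions, the rewards of $k$ are independent, with average mean at most $\beta+1/F$. For large $T$, their average reaches $\beta+\varepsilon$ with probability at most $e^{-2F(\varepsilon-1/F)^2}\le1/T$.

So step 2 commits wrongly with probability at most $1/T$.

In a sweep, the reward of $k^\star$ minus that of any other arm lies in $[-1,1]$ and has mean at least $\Delta$. Sweeps are independent, so
$$\mathbb P(\text{a suboptimal arm has the largest total over }t\text{ sweeps})\le Ke^{-t\Delta^2/2}.\tag{4}$$
Step 3 therefore also errs with probability at most $1/T$, for large $T$.

In step 2 we have $\beta-\alpha_u\ge\varepsilon$, so (1) gives $n_u\le1+L/(2\varepsilon^2)$. Commitment thus occurs within $O(KL^4)$ rounds. The regret is $O(KL^4)$ for large $T$, uniformly on $\mathcal E_G(\Delta,1)$.

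*Stationary regret.* With probability $1-O(e^{-L^{1/4}/2})$, step 1 gives $\|\hat\mu-\mu\|_\infty\le\varepsilon/2$. On this event, for large $T$, step 2 tests $k^\star$ with
$$n_u=(1+o(1))\frac{L}{I(\mu_u,\mu^\star)}.$$
All arms of $B(k^\star)$ are then cleared, unless some average deviates from its mean by $\varepsilon/2$. This has probability $e^{-\Omega(L^{3/4})}$.

The exceptional events contribute $o(1)$ to the regret before commitment. Wrong commitments contribute at most 2, and step 1 contributes $O(K\sqrt L)$. The remaining regret is at most $(\bar c(\mu)+o(1))L$. ∎

## C. Lower bounds for smooth drift

### C.1 The environments on $G_\ell$

Take $q=2\ell+2$ and $d=\lceil\sqrt\ell\,\rceil$, with $A$ and $\lambda$ from Lemma 5.2. Put
$$W=\ell A+1,\qquad\Gamma=W(A+1),\qquad s=\Gamma\Delta,\qquad h=\lceil2s/\sigma\rceil,\qquad\rho=176\,s^2h .$$
We have $\log\Gamma=O(\sqrt\ell)$. The hypothesis of Theorem 5.1 gives
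$$s^3\le s^3/\sigma\le\Gamma^3e^{-C\sqrt{\log K}}.$$
Also $\rho\le352s^3/\sigma+176s^2$. So, for a large enough universal $C$,
$$s\le\frac14,\qquad\rho\le\frac{2^{-d}}{2112\,\Gamma}.\tag{5}$$

*Means.* Each copy $i\in\{1,2,3,4\}$ of $\mathcal T$ has an *offset* $x^i$, and a *slope* $o^i_e$ for each edge $e$. These coordinates vary in time within $[-A,A]$. Node $a$ of copy $i$ has mean
$$\frac12-\Delta\Big(Wx^i+\sum_{e\text{ between the root and }a}o_e^i\Big),$$
which is within $s-\Delta$ of $1/2$. The hub has mean $1/2$.

We define a prior $\Pi_0$, and a prior $\Pi_v$ for each terminal $v$. Under $\Pi_0$ all terminals have mean $1/2-s$. Under $\Pi_v$, terminal $v$ has mean $1/2+s$ and the others have mean $1/2-s$.

*Motion.* Group the copies into the pairs $\{1,2\}$ and $\{3,4\}$. For each pair, divide time into periods of $8h$ rounds. The periods of the second pair are shifted by $4h$, and the first and last periods may be truncated.

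In each period, draw a *target* for every coordinate of the pair, independently of other periods and of the other pair. All coordinates start the period at 1 and then move as follows.

1. The slopes move linearly to their targets in $h$ rounds.
2. The offsets move linearly to their targets in $h$ rounds.
3. All coordinates stay at their targets for $4h$ rounds.
4. The offsets return linearly to 1 in $h$ rounds.
5. The slopes return linearly to 1 in $h$ rounds.

Each mean changes by at most $2s/h\le\sigma$ per round. In every round, at least one pair is at its targets. For a fixed round and tree arm, the mean is an affine function of the current targets of its pair. This function is the same under all priors.

*Targets under $\Pi_0$.* They are independent with law $\lambda$. All coordinates then stay at least 1. Each node is at least $\Delta$ below its parent, each root is at least $\Delta$ below the hub, and each terminal is at least $\Delta$ below its neighbors. So $\Pi_0$ is supported on $\mathcal E_{G_\ell}(\Delta,\sigma)$, with the hub as best arm.

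*Targets under $\Pi_v$.* The *active* coordinates of a copy are its offset and the $\ell$ slopes on the path to the leaf of $v$. A pair has $q$ active coordinates. Let $\Sigma$ consist of the following sign patterns:

- (i) all active coordinates of the first copy are negative, and the offset of the second is positive;
- (ii) the same, with the copies exchanged;
- (iii) all active coordinates are negative.

We check the hypothesis of Lemma 5.2. If $S$ contains a slope of the second copy, use (i), where the sign of that slope is free. If it contains a slope of the first copy, use (ii). If $S$ is a single offset, use whichever of (i) and (ii) makes it positive. If $S$ is empty or consists of both offsets, use (iii).

Under $\Pi_v$, the active targets of a pair have the resulting law $\Lambda$. The other targets are independent with law $\lambda$.

**Lemma C.1.** *$\Pi_v$ is supported on $\mathcal E_{G_\ell}(\Delta,\sigma)$, with best arm $v$.*

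**Proof.** Call a copy *low* if its offset is at least 1. All its means are then at most $1/2-\Delta$, because $W-\ell A=1$. Call it *high* if its offset is at most $-1$. All its means are then at least $1/2+\Delta$. Call it *directed* if its active slopes are at most $-1$ and its other slopes are at least 1.

In every round, each copy is low or directed. Indeed, a copy with a positive target offset is low throughout the period. A copy with a negative target offset has negative active target slopes, so it is directed in steps 2–4 and low in steps 1 and 5. Moreover, some copy is high, since one pair is at its targets.

In a directed copy, every node has a neighbor better by $\Delta$: the next arm on the way to $v$ through that copy. In a low copy, every node has such a neighbor in the high copy. The hub has one at the root of the high copy. The terminals other than $v$ are at least $\Delta$ below all their neighbors. ∎

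### C.2 Information obtained from tree arms

Fix an algorithm and a terminal $v$. Let $U$ consist of the algorithm's random seed and all inactive targets. It has the same law under $\Pi_0$ and $\Pi_v$. Let $\mathbb P_0,\mathbb P_v$ be the corresponding joint laws of $U$ and the first $T$ actions and rewards. Let $t_{\rm tree}(T)$ count the plays of tree arms.

**Lemma C.2.**
$$\mathrm{KL}(\mathbb P_0,\mathbb P_v)\le22s^2\,\mathbb E_0[t_v(T)]+2112\,s^2\rho^d\,\mathbb E_0[t_{\rm tree}(T)].$$

**Proof.** A *cell* is a pair of copies together with one of its periods. Active targets are independent across cells. Given $U$, the likelihood ratio therefore has one factor per cell and one factor for the rewards of $v$. The latter contributes
$$I(\tfrac12-s,\tfrac12+s)\,\mathbb E_0[t_v(T)]\le22s^2\,\mathbb E_0[t_v(T)]$$
to the divergence, by (1) and (5).

Fix a cell. Let $\omega$ be its vector of active targets, and let $\tau\le8h$ be the number of plays of its arms during its period. It suffices to bound the contribution of the cell by $2112s^2\rho^d\,\mathbb E_0\tau$.

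*Change of measure.* Let $\omega^\circ$ be an atom of $\Lambda$ of mass at least $1/3$. Let $\mathbb P^\circ$ be obtained from $\mathbb P_0$ by setting $\omega=\omega^\circ$ in this cell. All norms below are in $L^2(\mathbb P^\circ)$.

If the learner plays an arm of the cell in round $n$, let $X_n$ be the reward, $p_n(\omega)$ the mean of that arm, and $p_n^\circ=p_n(\omega^\circ)$. Set
$$\theta_n(\omega)=\frac{p_n(\omega)-p^\circ_n}{\sqrt{p_n^\circ(1-p_n^\circ)}},\qquad\xi_n=\frac{X_n-p_n^\circ}{\sqrt{p_n^\circ(1-p_n^\circ)}} .$$
In other rounds set both to zero. The variables $\theta_n(\omega)$ are predictable and affine in $\omega$. On both supports they satisfy $\theta_n^2\le\bar\theta^2:=22s^2$. Note that $\rho=8h\bar\theta^2$. Under $\mathbb P^\circ$, on a play in the cell, $\xi_n$ has conditional mean 0 and variance 1.

The likelihood ratio of $\omega$ against $\omega^\circ$ is $L_\omega=\prod_n(1+\theta_n(\omega)\xi_n)$. Let $L^0$ and $L^1$ be its averages over $\lambda^{\otimes q}$ and $\Lambda$. Both are probability densities with respect to $\mathbb P^\circ$. We have $L^0=d\mathbb P_0/d\mathbb P^\circ$ and $L^1\ge1/3$. Since KL divergence is at most $\chi^2$ divergence, the contribution of the cell is
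$$\mathbb E_0\log\frac{L^0}{L^1}\le\mathbb E^\circ\frac{(L^0-L^1)^2}{L^1}\le3\|L^0-L^1\|^2 .\tag{6}$$

*Expansion by degree.* Let $e_j(n)$ be the elementary symmetric polynomial of degree $j$ in the variables $\theta_{n'}(\omega)\xi_{n'}$, $n'\le n$. Let $e_j$ be its final value. Then $L_\omega=\sum_{j\ge0}e_j$, $e_0=1$, and
$$e_j(n)=e_j(n-1)+\theta_n\xi_n\,e_{j-1}(n-1).$$
For $j\ge1$, $e_j(n)$ is a $\mathbb P^\circ$-martingale started at zero. Its second moment is therefore nondecreasing, and
$$\|e_j\|^2=\sum_n\mathbb E^\circ\big[\theta_n^2\,e_{j-1}(n-1)^2\big].$$
At most $8h$ rounds contribute to this sum. Hence $\|e_1\|^2\le\bar\theta^2\mathbb E^\circ\tau$, and $\|e_j\|^2\le\rho\|e_{j-1}\|^2$ for $j\ge2$. Thus
$$\|e_j\|\le\bar\theta\,\rho^{(j-1)/2}\sqrt{\mathbb E^\circ\tau}\qquad(j\ge1).$$

For fixed $U$, actions and rewards, $e_j$ is a polynomial of degree at most $j$ in $\omega$. By Lemma 5.2, the terms with $j\le d$ cancel in $L^0-L^1$. Since $\rho\le1/16$, Minkowski's inequality gives
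$$\|L^0-L^1\|\le4\bar\theta\rho^{d/2}\sqrt{\mathbb E^\circ\tau},\qquad\|L^0-1\|\le2\bar\theta\sqrt{\mathbb E^\circ\tau}.\tag{7}$$

*Return to $\mathbb P_0$.* By the Cauchy–Schwarz inequality and $\tau\le8h$,
$$\mathbb E^\circ\tau-\mathbb E_0\tau\le\|\tau\|\,\|L^0-1\|\le2\sqrt\rho\;\mathbb E^\circ\tau\le\tfrac12\mathbb E^\circ\tau .$$
So $\mathbb E^\circ\tau\le2\mathbb E_0\tau$. By (6) and (7), the contribution of the cell is at most $96\bar\theta^2\rho^d\mathbb E_0\tau=2112s^2\rho^d\mathbb E_0\tau$. ∎

### C.3 Proof of Theorem 5.1

Suppose an algorithm has regret at most $R$ on $\mathcal E_{G_\ell}(\Delta,\sigma)$. Under $\Pi_0$, each tree arm has gap at least $\Delta$, and each of the $2^\ell$ terminals has gap $s$. Therefore
$$\mathbb E_0[t_{\rm tree}(T)]\le\frac R\Delta,\qquad\mathbb E_0[t_v(T)]\le\frac R{2^\ell s}\quad\text{for some terminal }v .$$
By (5) and $d^2\ge\ell$, we have $2112s^2\rho^d\le s\Delta2^{-\ell}$. Lemma C.2 then gives
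$$\mathrm{KL}(\mathbb P_0,\mathbb P_v)\le23\,s\,2^{-\ell}R.$$
By Lemmas C.1 and A.1, either $R\ge\Delta\sqrt T/8$ or
$$R\ge\frac{2^\ell\log T}{46s}\ge\frac K{414\,\Gamma}\cdot\frac{\log T}\Delta .$$
Finally, $414\,\Gamma\le e^{C\sqrt{\log K}}$ for a large enough universal $C$. ∎

### C.4 Proof of Proposition 5.5

Call the two arms of the first part *gates*. Consider the stationary environment in which one non-gate arm has mean $1/2$, the gates have mean $1/2-\Delta$, and the other $K-3$ arms have mean $1/2-2\Delta$. Let $R$ be the worst-case regret of the algorithm over the environments in the statement. One of these $K-3$ arms, say $v$, has $\mathbb E[t_v(T)]\le R/(2\Delta(K-3))$.

Define a prior by raising $v$ to $1/2+2\Delta$ and giving the gates the means $1/2+\Delta$ and $1/2-3\Delta$, in a fresh uniformly random order each round. It is supported on $\mathcal E_G(\Delta,4\Delta)$, and its best arm $v$ has degree 2.

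Only the law of the rewards of $v$ has changed. By (1), the divergence is at most
$$86\Delta^2\,\mathbb E[t_v(T)]\le\frac{43\Delta R}{K-3}.$$
Lemma A.1 completes the proof. ∎

## D. Upper bound for smooth drift

Fix a trial of an arm $k$, starting in round $n_0$. Its comparisons occupy fixed, disjoint sets of rounds, so their outputs are independent. A stage lasts at most $4\gamma rm$ rounds. During a stage, each mean moves by at most $4\gamma rm\sigma\le\eta\Delta/2$.

### D.1 Comparisons

**Lemma D.1.** *For each neighbor $u$ of $k$ there is a number $x_u$ such that:*

1. *every comparison with $u$ in stage $j$ satisfies $|\mathbb EY-x_u|\le(j+2)\eta\Delta$;*
2. *if $\mu_k(n_0)\le\mu_u(n_0)$, then $x_u\le0$;*
3. *if $\mu_k(n_0)\ge\mu_u(n_0)+\Delta$, then $z_0\le x_u\le z_J$.*

*Moreover, if $k=k^\star$, the expected regret of a comparison is at most $4b$.*

**Proof.** Let $S^\circ$ be a $\mathrm{Bin}(m,\mu_k(n_0))$ variable minus an independent $\mathrm{Bin}(m,\mu_u(n_0))$ variable. Set $x_u=\mathbb E([S^\circ])/m$.

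*Item 1.* Define $S_i$ for all $i\le m$, using the rewards that would be seen without early stopping. Couple each reward with one whose mean is frozen at round $n_0$. This gives $\mathbb E|S_m-S^\circ|\le m(j+1)\eta\Delta$. Clipping is 1-Lipschitz, so $\mathbb E([S_m])/m$ is within $(j+1)\eta\Delta$ of $x_u$.

Early stopping changes the output only if $S_i\ge2b$ for some $i$ and $S_m<b$. Put $x=\mathbb ES_1$. For all $i\le m$,
$$|\mathbb ES_i-ix|\le m\eta\Delta\le b/4.$$
Suppose $\max_i|S_i-\mathbb ES_i|\le b/4$. Then $S_i\ge2b$ implies $mx\ge ix\ge3b/2$, and hence $S_m\ge b$. Since $\operatorname{Var}S_m\le m/2$, Kolmogorov's inequality shows that the output changes with probability at most $8m/b^2$. The resulting bias is at most $(2b/m)(8m/b^2)=16/b\le\eta\Delta$.

*Item 2.* The number $x_u$ is nondecreasing in $\mu_k(n_0)$. By symmetry, it vanishes when the two means are equal.

*Item 3.* Clearly $x_u\le b/m\le z_J$. For the lower bound, monotonicity lets us assume that the means differ by exactly $\Delta$. Then $\mathbb E((S^\circ)^2)\le m^2\Delta^2+m/2\le3m/2$. Since $[y]\ge y-y^2/(4b)$ for all real $y$, we get $x_u\ge\Delta-3/(8b)\ge\Delta/2$.

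*Regret.* Let $k=k^\star$, and let $g_i\ge\Delta$ be the gap of $u$ at its $i$-th scheduled play. The $i$-th increment of $S$ has mean at least $g_i-\sigma\ge g_i/2$. If $\tau$ is the number of plays of $u$, optional stopping gives $\mathbb E\sum_{i\le\tau}g_i\le2\mathbb ES_\tau\le4b$. ∎

### D.2 Trials

**Lemma D.2.** *We always have $|Z|\le1$. If $k=k^\star$, then $\mathbb EZ\ge p$. If $k\ne k^\star$, then $\mathbb EZ\le0$.*

**Proof.** We have $|Y|/z_j\le z_J/z_0=2^J$, so $|f_j^\pm|\le5\cdot4^J$. Each product in the numerator of $Z$ has at most $D$ factors. The absolute values of their coefficients sum to at most $3\gamma$. Thus $|Z|\le1$.

Consider a pair of comparisons with $u$ in stage $j$, and put $\alpha=\mathbb EY/z_j$ and $\alpha'=\mathbb EY'/z_j$. By Lemma D.1, both are within
$$\delta_j=2\eta(j+2)2^{-j}\le\tfrac12$$
of $x_u/z_j$. Note that $\sum_{j\ge0}\delta_j=12\eta$. By independence, the expected factors are $\phi^\pm=1+(1\pm\alpha)(1\pm\alpha')$. They satisfy
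$$\phi^\pm\ge1-\frac{(\alpha-\alpha')^2}4\ge\frac12,\qquad\phi^+-\phi^-=2(\alpha+\alpha').$$
This yields three facts.

- If $x_u\ge0$, then $\phi^-\le(1+8\delta_j)\phi^+$.
- If $x_u\le0$, then $\phi^+\le(1+8\delta_j)\phi^-$.
- If $z_j\le x_u\le2z_j$, then $\phi^-\le\phi^+/2$.

The last inequality is equivalent to $2+\alpha\alpha'\le3(\alpha+\alpha')$. This is affine in each variable and holds at the corners of $[1/2,5/2]^2$, so it holds on that square.

Let $P_u^\pm=\mathbb E\hat P_u^\pm$, which is the product of the corresponding $\phi^\pm$. We have $\prod_j(1+8\delta_j)^r\le e^{96r\eta}<2$. Also, every $x_u\in[z_0,z_J]$ lies in $[z_j,2z_j]$ for some $j\le J$. Hence
$$x_u\le0\ \Longrightarrow\ \frac{P_u^-}{P_u^+}\ge\frac12,\qquad\quad x_u\in[z_0,z_J]\ \Longrightarrow\ \frac{P_u^-}{P_u^+}\le2^{1-r}\le\frac1{4\gamma}.$$
By independence across neighbors, the numerator of $Z$ has expectation
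$$\Big(\prod_uP_u^+\Big)\Big(1-2\sum_u\frac{P_u^-}{P_u^+}\Big),$$
and all $P_u^\pm$ are positive.

If $k\ne k^\star$, some neighbor is better than $k$ in round $n_0$. That neighbor has $x_u\le0$, so the expectation is at most 0. If $k=k^\star$, every neighbor has $x_u\in[z_0,z_J]$. The expectation is then at least $2^{-D}/2$, which gives $\mathbb EZ\ge p$. ∎

### D.3 Proof of Theorem 5.3

We analyze the algorithm without truncating its tests at round $T$, which can only increase the regret.

By (4), $\mathrm{Select}(\delta)$ errs with probability at most $\delta$. Given the candidate $k$, the trials are independent. By Lemma D.2 and Hoeffding's inequality, step 2 accepts a wrong candidate, or rejects the right one, with probability at most $e^{-Np^2/8}\le1/T$. Errors in step 2 and in the final selection thus contribute at most 2 to the regret.

The other contributions are as follows.

- Step 1 costs at most $K\lceil2\log(K^2/\Delta)/\Delta^2\rceil$.
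- A trial has at most $2D$ comparisons. By Lemma D.1, testing $k^\star$ costs at most $8DbN$.
- The candidate is wrong with probability at most $\Delta/K$. In that case, the trials and the final selection last at most $4DN/\Delta^2+K\lceil2\log(KT)/\Delta^2\rceil$ rounds.

Since $b\le C_\gamma/\Delta$, these add up to
$$R^\pi(T)\le\frac{C_\gamma D}{p^2}\cdot\frac{\log T}\Delta+\frac{CK\log(K/\Delta)}{\Delta^2}.$$

Finally, $m\ge\frac12\min\{\sigma_0/\sigma,\Delta^{-2}\}$, so $b/(m\Delta)\le C_\gamma(1+Q)$. Both $J+1$ and $D$ are therefore at most $C_\gamma\log(2+Q)$. It follows that $\log(D/p^2)\le C_\gamma\log^2(2+Q)$. ∎

### D.4 Proof of Corollary 5.4

Both upper bounds follow from Theorem 5.3.

For the first lower bound, take two adjacent arms, with the stationary environments $(1/2,1/2-\Delta)$ and $(1/2,1/2+\Delta)$. If the regret is at most $R$ in both, the divergence is at most $22\Delta R$ by (1). Lemma A.1 gives $c_\gamma^\star\ge1/(44\Delta)$.

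For the second, let $C$ be the constant of Theorem 5.1. If $Q_0$ is large enough, there is a largest $\ell\ge1$ for which $K=9\cdot2^\ell-3$ satisfies $e^{C\sqrt{\log K}}\le Q$. This choice gives $\log K\ge C^{-2}\log^2Q-\log3$. By Theorem 5.1,
$$\Delta\,c^\star_\gamma(\Delta,\sigma)\ge K/Q\ge e^{c\log^2Q},$$
after increasing $Q_0$ if necessary. ∎
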